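# A Short Proof of the Gradient Guarantee for Minimizing Total Biharmonic Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The total biharmonic distance of a network measures its robustness, and it decreases when edges are added. Zhou and Zhang (KDD 2026) proposed the algorithm ApproxFast for choosing $k$ new edges in a connected unweighted graph with $n$ nodes and $m$ edges. Their main result is that each iteration selects a node pair whose gradient is an $\epsilon$-approximation of the largest one. For $k\le m$, the total time is $\tilde O(k(nl+m)/\epsilon^2)$, where $l$ is the size of an approximate convex hull.

We give a short proof of this result, with the random projection redrawn in each iteration. The proof rests on one identity: two inexact Laplacian solves return the exact answer for a slightly perturbed projection matrix. We also show that the selected pair can be an existing edge. Repeating the hull step in such iterations removes this defect, and the time bound still holds if $l$ counts all hull points found in an iteration.

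## 1 Introduction

Distances defined through the graph Laplacian reflect all the routes between two nodes. Resistance distance is the best known of them. Biharmonic distance [9] is obtained from it by squaring the pseudoinverse of the Laplacian, and it has been used for edge centrality and clustering [4, 13]. Summing its square over all node pairs gives the total biharmonic distance, which is small in well-connected networks.

Zhou and Zhang [15] studied how to reduce this sum by adding $k$ edges. Their algorithm ApproxFast maps the nodes to points whose squared distances estimate the gradient of the objective. It then selects the farthest pair on an approximate convex hull of these points. Their main result [15, Theorems 4.8 and 4.9] bounds the error and the running time of this procedure.

Like theirs, our proof uses three published tools: random projection, a Laplacian solver, and a hull routine. The remaining work is to control the solver errors. In [15] this takes three lemmas and an appendix. The errors are propagated through two solves, summed along a path, bounded through the sum of the edge resistances, and finally compared with a lower bound on every gradient.

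Our contributions are as follows.

- We replace that chain by one identity, which moves both solver errors into the projection matrix (Lemma 4.3). The error is then relative from the start, so no path, resistance or lower bound on gradients is needed. The main theorem follows for the parameters of [15], and it holds in all iterations simultaneously with probability at least $1-1/n$ (Theorem 4.5).
- We correct two points in the algorithm. The projection must cover the edges added so far, so we redraw it in each iteration. Also, the maximum being approximated ranges over all node pairs, and the selected pair can be an existing edge (Lemma 4.6). A variant that computes further hulls only in that case selects new edges with the same accuracy (Theorem 4.7).
- Independently, we shorten the proof of the bounds in [15] on the submodularity ratio and the curvature, and improve their exponent from 5 to 3 (Lemma 3.1).

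## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf e_u$ for a standard basis vector, and $\mathbf 1$ for the all-ones vector. The relation $a\approx_\epsilon b$ means $(1-\epsilon)b\le a\le(1+\epsilon)b$. Running times count arithmetic operations, and $\tilde O(\cdot)$ omits factors polylogarithmic in $n/\epsilon$. As in [15], the time of the Laplacian solver is taken in expectation.

### 2.2 Graph and Related Matrices

Throughout, $G=(V,E)$ is a connected, simple, unweighted graph with $n\ge3$ nodes and $m$ edges. For a pair $e=uv$ of distinct nodes, let $b_e=\mathbf e_u-\mathbf e_v$. The incidence matrix $B$ has rows $b_e^\top$ for $e\in E$, and the Laplacian is $L=B^\top B$. We write $L^{j\dagger}$ for the $j$-th power of its pseudoinverse, and set $\|x\|_L=\|Bx\|$.

On $\mathbf 1^\perp$, the eigenvalues of $L$ satisfy $4/n^2\le\lambda_2\le\dots\le\lambda_n\le n$. The lower bound follows from $\lambda_2\ge 4/(n\operatorname{diam}G)$ [10]. Hence $\kappa:=\lambda_n/\lambda_2\le n^3/4$. For $x\in\mathbb R^n$ and $q\in\mathbb R^m$,

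$$
\|Lx\|_L\le\lambda_n\|x\|_L,\qquad \|L^\dagger x\|_L\le\lambda_2^{-1}\|x\|_L,\qquad \|L^\dagger B^\top q\|_L\le\|q\|. \tag{1}
$$

The first two inequalities follow by diagonalizing $L$. The third holds because $BL^\dagger B^\top$ is an orthogonal projection.

### 2.3 Biharmonic Distances and Related Metrics

The squared biharmonic distance of a pair $e$ is $b_e^\top L^{2\dagger}b_e$. Its sum over all pairs is the *total biharmonic distance* $\mathcal B(G)=n\operatorname{Tr}(L^{2\dagger})$. We also use the squared 3-harmonic distance [4],

$$
c(e)=b_e^\top L^{3\dagger}b_e=\|BL^{2\dagger}b_e\|^2 .
$$

## 3 Problem Formulation

### 3.1 Problem Statement

Let $Q$ be the set of non-adjacent pairs, called *candidates*. For $T\subseteq Q$, let $G_T=(V,E\cup T)$.

**Problem 1** ([15]). Given $G$ and $1\le k\le|Q|$, find a set $T\subseteq Q$ of size $k$ that minimizes $\mathcal B(G_T)$.

Let $L_\tau$ be a differentiable family of Laplacians of connected weighted graphs. Differentiating the inverse on $\mathbf 1^\perp$ gives

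$$
-\frac{d}{d\tau}\,n\operatorname{Tr}(L_\tau^{2\dagger})=2n\operatorname{Tr}\Big(L_\tau^{3\dagger}\,\frac{dL_\tau}{d\tau}\Big). \tag{2}
$$

Thus raising the weight of a pair $e$ lowers $\mathcal B$ at rate $2n\,c(e)$. Following [15], we call $c(e)$ the *gradient* of $e$.

### 3.2 Properties of Objective Function

This subsection is not needed for the main theorem. For $S,T\subseteq Q$, put $\Theta_T(S)=\mathcal B(G_S)-\mathcal B(G_{S\cup T})$. The *submodularity ratio* is the largest $\gamma$, and the *curvature* is the smallest $\alpha$, such that

$$
\sum_{e\in T\setminus S}\Theta_e(S)\ge\gamma\,\Theta_T(S),\qquad \Theta_f\big((S\cup T)\setminus f\big)\ge(1-\alpha)\,\Theta_f(S\setminus f)
$$

for all $S,T\subseteq Q$ and $f\in S\setminus T$. These two numbers govern the guarantee of the standard greedy algorithm [3].

**Lemma 3.1.** *Adding a candidate strictly decreases $\mathcal B$. Moreover, $\gamma\ge(\lambda_2/n)^3$ and $\alpha\le1-(\lambda_2/n)^3$.*

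*Proof.* Starting from $G_S$, give every pair in $T\setminus S$ weight $\tau\in[0,1]$. The resulting Laplacian satisfies $L\preceq L_\tau\preceq nI$, so $2/n^3\le b_e^\top L_\tau^{3\dagger}b_e\le2/\lambda_2^3$ for every pair $e$. Integrating (2) yields

$$
\frac{4n\,|T\setminus S|}{n^3}\le\Theta_T(S)\le\frac{4n\,|T\setminus S|}{\lambda_2^3}.
$$

The lower bound gives the strict decrease. For the other claims, apply the lower bound to the left side of each defining inequality and the upper bound to its right side. ∎

Since $\lambda_2\le n$, this implies the bounds with exponent 5 in [15, Lemma 3.6]. That lemma also asserts $\gamma<1$ and $\alpha>0$. We omit these two inequalities, which fail when $|Q|=1$.

## 4 Fast Approximation Algorithm

Fix $\epsilon\in(0,1)$, and take the parameters of [15]:

$$
\beta=\frac{3\epsilon}{14},\qquad \mu=\frac\epsilon8,\qquad t=\Big\lceil\frac{24\ln n}{\beta^2}\Big\rceil,\qquad
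\delta=\Big(1+\frac{\beta}{6n^6}\sqrt{\tfrac{2(1-\beta)}{(n-1)(1+\beta)}}\,\Big)^{1/2}-1 .
$$

About $\delta$ we use only that $\log(1/\delta)=O(\log(n/\epsilon))$ and $\delta\le\epsilon/(84n^4)$. The latter holds because $\sqrt{1+a}-1\le a/2$ gives $\delta\le\epsilon/(56n^6)$.

### 4.1 Projection Technique and Laplacian Solver

We begin with two standard tools.

**Lemma 4.1** ([1, Theorem 1.1]). *Fix $n$ vectors in $\mathbb R^m$. Let $R\in\mathbb R^{t\times m}$ have independent uniform entries $\pm1/\sqrt t$, where $t\ge10\ln n/(\beta^2/2-\beta^3/3)$. With probability at least $1-n^{-3}$, every difference $v$ of two of the vectors satisfies $\|Rv\|^2\approx_\beta\|v\|^2$.*

Our $t$ is large enough because $\beta\le1/4$.

**Lemma 4.2** ([8, Theorems 1.2 and 3.1]). *There is a randomized routine $\mathrm{Solve}$ with the following property. With probability at least $1-n^{-3}$ over its preprocessing of $L$, for every $y\perp\mathbf 1$ the vector $x=\mathrm{Solve}(L,y,\delta)$ satisfies*

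$$
x\perp\mathbf 1,\qquad \|x-L^\dagger y\|_L\le\delta\|L^\dagger y\|_L .
$$

*The preprocessing and each call take expected time $\tilde O(m\log(1/\delta))$.*

Here $x\perp\mathbf 1$ is arranged by subtracting the mean.

For each row $q^\top$ of $R$, the algorithm computes

$$
x=\mathrm{Solve}(L,B^\top q,\delta),\qquad z=\mathrm{Solve}(L,x,\delta). \tag{3}
$$

Let $Z$ be the $t\times n$ matrix with rows $z^\top$, and let $\tilde c(e)=\|Zb_e\|^2$. The next lemma contains the whole analysis of the solver errors.

**Lemma 4.3.** *With probability at least $1-2n^{-3}$, every pair $e$ satisfies $\tilde c(e)\approx_{\epsilon/4}c(e)$.*

*Proof.* Assume the event of Lemma 4.1 for the columns of $BL^{2\dagger}$, and the event of Lemma 4.2. Let $r=x-L^\dagger B^\top q$ and $s=z-L^\dagger x$ be the two errors in (3). Both are orthogonal to $\mathbf 1$, and $B^\top B=L$. Therefore

$$
z=L^{2\dagger}B^\top q+L^\dagger r+s=L^{2\dagger}B^\top(q+h),\qquad\text{where } h=B(r+Ls). \tag{4}
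$$

By (1), we have $\|r\|_L\le\delta\|q\|$, hence $\|x\|_L\le2\|q\|$, and hence $\|s\|_L\le2\delta\|q\|/\lambda_2$. It follows that

$$
\|h\|\le\|r\|_L+\lambda_n\|s\|_L\le3\kappa\delta\|q\|.
$$

Let $H$ be the matrix with rows $h^\top$. Since $\|R\|_F=\sqrt m\le n$, we obtain

$$
Z=(R+H)BL^{2\dagger},\qquad \|H\|_F\le3\kappa\delta n\le n^4\delta\le\eta:=\epsilon/84 .
$$

Now put $v=BL^{2\dagger}b_e$, so that $c(e)=\|v\|^2$ and $\tilde c(e)=\|Rv+Hv\|^2$. Expanding the square gives

$$
|\tilde c(e)-c(e)|\le\big(\beta+2\eta\sqrt{1+\beta}+\eta^2\big)\,c(e)\le(\beta+3\eta)\,c(e)=\tfrac{\epsilon}{4}\,c(e).\qquad∎
$$

### 4.2 Pruning Technique

Identify each node with its column of $Z$. Then $\tilde c(uv)$ is the squared distance between $u$ and $v$ in $\mathbb R^t$. Let $d(P)$ denote the diameter of a point set $P$. The third tool is the All Vertex Triangle Algorithm, called FastHull in [15].

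**Lemma 4.4** ([2]). *Given a set $P$ of at most $n$ points in $\mathbb R^t$ and $\mu\in(0,1)$, $\mathrm{FastHull}(P,\mu)$ returns $\hat P\subseteq P$ such that every point of $P$ is within distance $\mu\,d(P)$ of the convex hull of $\hat P$. It takes time $O(n|\hat P|(t+\mu^{-2}))$.*

A set has the same diameter as its convex hull. Moving both ends of a farthest pair of $P$ into the convex hull of $\hat P$ therefore shows that

$$
d(\hat P)\ge(1-2\mu)\,d(P)=(1-\epsilon/4)\,d(P). \tag{5}
$$

> **Algorithm 1: ApproxFast$(G,\epsilon,k)$.** Repeat the following $k$ times on the current graph, and return the selected pairs.
>
> 1. Draw $R$ and compute $Z$ by (3).
> 2. Compute $\hat P=\mathrm{FastHull}(V,\mu)$ and select a farthest pair $e$ of $\hat P$.
> 3. Set $E\leftarrow E\cup\{e\}$.

Step 1 follows the analysis in [15], which uses a sign matrix and the incidence matrix of the current graph. The pseudocode there instead draws a Gaussian matrix and multiplies it once by the initial incidence matrix $B_0$. Later iterations would then estimate $\|B_0L^{2\dagger}b_e\|^2$, which omits the contribution of the added edges to $c(e)$. Redrawing $R$ does not change the asymptotic cost.

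**Theorem 4.5** (main theorem; cf. [15, Theorems 4.8 and 4.9]). *Let $\epsilon\in(0,1)$ and $1\le k\le|Q|$. With probability at least $1-1/n$, in every iteration of Algorithm 1 the selected pair $e$ satisfies*

$$
c(e)\approx_\epsilon\max_{u\ne v}c(uv)
$$

*in the current graph. In particular, $c(e)$ is at least $1-\epsilon$ times the gradient of every candidate.*

*For $k\le m$, the running time is $\tilde O(k(nl+m)/\epsilon^2)$, where $l$ is the largest size of $\hat P$. For larger $k$, the same bound holds with $m+k$ in place of $m$.*

*Proof.* Conditionally on the earlier iterations, the conclusion of Lemma 4.3 fails in a given iteration with probability at most $2n^{-3}$. Since $k\le n^2/2$, it holds in all iterations with probability at least $1-1/n$.

Assume this event, and let $f$ be any pair. By (5), $\tilde c(e)\ge(1-\epsilon/4)^2\,\tilde c(f)$. Hence

$$
c(e)\ge\frac{\tilde c(e)}{1+\epsilon/4}\ge\frac{(1-\epsilon/4)^3}{1+\epsilon/4}\,c(f)\ge(1-\epsilon/4)^4\,c(f)\ge(1-\epsilon)\,c(f). \tag{6}
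$$

Since $c(e)$ cannot exceed the maximum, the first claim follows.

The current graph has at most $m+k$ edges. In each iteration, forming $RB$ and making the $2t$ solver calls takes time $\tilde O((m+k)t)$. FastHull takes $O(nl(t+\mu^{-2}))$, and comparing the pairs of $\hat P$ takes $O(l^2t)$. The time bound follows because $l\le n$ and both $t$ and $\mu^{-2}$ are $\tilde O(\epsilon^{-2})$. ∎

The term $m+k$ only records the growth of the graph. It arises equally in [15], where $k$ is treated as small.

### 4.3 Excluding Existing Edges

The last step of the proof of [15, Theorem 4.8] replaces the maximum over all pairs by the maximum over $Q$. These maxima can differ, and the selected pair need not be a candidate.

**Lemma 4.6.** *For every $\epsilon\in(0,7/16)$, there is a connected graph with $Q\neq\emptyset$ on which the first iteration of Algorithm 1 selects an existing edge with probability at least $1-1/n$.*

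*Proof.* Let $G$ be the complement of two disjoint stars, each with $N\ge3$ nodes, with centers $a$ and $a'$. Then $aa'\in E$, and the candidates are the edges of the stars. On $\mathbf 1^\perp$, the matrix $L$ equals $2NI$ minus the Laplacian of the stars.

Let $g$ equal $1$ at $a$, $-1/(N-1)$ at the leaves of $a$, and $0$ elsewhere. Define $g'$ in the same way for $a'$. Let $\chi$ equal $1$ on the first star and $-1$ on the second. For a leaf $u$ of $a$,

$$
b_{aa'}=\tfrac{N-1}{N}(g-g')+\tfrac1N\chi,\qquad b_{au}=g+w,
$$

where $w$ is supported on the leaves of $a$ and sums to zero. The vectors $g,g',\chi,w$ are orthogonal eigenvectors of $L$ with eigenvalues $N,N,2N,2N-1$. Thus

$$
c(aa')=\frac{8N-7}{4N^4},\qquad c(au)=\frac1{(N-1)N^2}+\frac{N-2}{(N-1)(2N-1)^3}.
$$

By symmetry, all candidates have gradient $c(au)$. As $N\to\infty$, the ratio $c(au)/c(aa')$ tends to $9/16<1-\epsilon$. For large $N$, no candidate therefore meets the guarantee of Theorem 4.5. ∎

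To obtain a feasible solution of Problem 1, replace Step 2 by the following.

> **Step 2′.** Set $P\leftarrow V$ and $C\leftarrow\emptyset$. While $|P|\ge2$:
>
> - Compute $\hat P=\mathrm{FastHull}(P,\mu)$ and a farthest pair of $\hat P$.
> - If this pair is a candidate, add it to $C$ and leave the loop.
> - Otherwise, add to $C$ every candidate with an endpoint in $\hat P$, and set $P\leftarrow P\setminus\hat P$.
>
> Select a pair $e\in C$ with the largest $\tilde c(e)$.

Whenever Step 2 selects a candidate, Step 2′ computes the same single hull and selects the same pair.

**Theorem 4.7.** *Let $\epsilon\in(0,1)$ and $1\le k\le|Q|$, and run Algorithm 1 with Step 2′. With probability at least $1-1/n$, every iteration selects a candidate $e$ with $c(e)\approx_\epsilon\max_{f\in Q}c(f)$, where $c$ and $Q$ refer to the current graph. The time bounds of Theorem 4.5 hold with $l$ replaced by $l'\le n$, the largest total number of points returned by FastHull in one iteration.*

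*Proof.* As before, assume the conclusion of Lemma 4.3 in all iterations. Let $f$ be any candidate. If an endpoint of $f$ was removed from $P$, then $f\in C$. Otherwise both endpoints lie in the final $P$, so the loop ended by adding a farthest pair of $\hat P$ to $C$, and (5) applies. In both cases $\tilde c(e)\ge(1-\epsilon/4)^2\,\tilde c(f)$, and (6) gives $c(e)\ge(1-\epsilon)c(f)$.

One pass through the loop takes time $O(n|\hat P|(t+\mu^{-2}))$, including the evaluation of $\tilde c$ on the pairs added to $C$. The sets $\hat P$ within an iteration are disjoint, so $l'\le n$. Summing over the passes gives the time bound. ∎

## 5 Related Work

**Resistance and Biharmonic Distance Computation.** The combination of random projection with a Laplacian solver is due to Spielman and Srivastava [11]. Their Lemma 9 contains the path argument that [15] adapts. Yi et al. [13] carried the method over to biharmonic distance. Koutis, Levin and Peng [7] estimate resistances by treating the solver as a linear operator that approximates $L^\dagger$. Lemma 4.3 does not need linearity and uses only the error bound of each call. Viewing a computed answer as the exact answer for perturbed data is Wilkinson's backward error analysis (see [6]). Identity (4) applies that classical idea to the projection matrix.

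**Optimization via Edge Addition.** Zhou, Zehmakan and Zhang [14] combined gradient-based selection with approximate convex hulls for the Kirchhoff index. Problem 1, its gradient formula, ApproxFast with its parameters, and inequality (5) are taken from [15]. The approach of bounding $\gamma$ and $\alpha$ by spectral estimates of marginal gains appears in [3, 12, 14, 15]. Lemma 3.1 differs only in obtaining these estimates by integration. Step 2′ is an approximate form of peeling convex layers [5].

## 6 Conclusion

We proved the accuracy and running time of ApproxFast, with a fresh projection in each iteration, by absorbing the solver errors into the projection matrix. We also showed that the algorithm can select an existing edge, and gave a correction that acts only in that case. We have not bounded $l'$ in terms of the size of the first hull when the correction is used, and we leave that question for future work.
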